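\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\CS}{{\cal S}}
\newcommand{\CH}{{\cal H}}

\begin{document}
\title{Nearly optimal estimation of a nonlocal observable's expectation value
for pure states shared by distant parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many copies of an unknown pure state of $n$ qubits, one in each of
$n$ laboratories, are needed to estimate the expectation value of an observable
of norm at most 1. Each party may act jointly on its own qubits, but only
classical messages are exchanged. We find that, at fixed accuracy and
confidence, the worst-case number is $2^{n/4}$ up to a factor polynomial in $n$.
The reason is that every pure state, entangled or not, can be traded with a
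polynomial overhead in copies for a nearby product state, each factor of which
lies in a single laboratory. It also follows that any $K$ known orthogonal pure
states can be distinguished with bounded error from ${\rm poly}(n)\log K$
copies. For the unitary invariant ensemble and $n\to\infty$, we show that all of
$r2^n$ copies can be moved into one laboratory with average fidelity tending to
1 if $r$ exceeds a constant $r_*\approx3.4035$, while the fidelity tends to 0 if
$r<r_*$.
\end{abstract}

\maketitle

\section{Introduction}
Much of what an experiment reports about a quantum state consists of expectation
values, and these have to be inferred from a limited number $N$ of copies.
D'Ariano, Giovannetti, and Perinotti showed that averaging the outcomes of
repeated measurements of the observable $\Omega$ is the best unbiased procedure
\cite{DAriano06}. Hayashi, Horibe, and Hashimoto removed the unbiasedness
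condition for pure states distributed in a unitary invariant way in dimension
$d$ \cite{Hayashi06}. They found the minimum mean squared error
\begin{equation}
 \Delta_{\rm opt}=\frac{d\,\tr\Omega^2-(\tr\Omega)^2}{d(d+1)(N+d)},
 \label{Dopt}
\end{equation}
which is again reached by measuring $\Omega$ on one copy after another. They
also showed that the knowledge of purity does not improve unbiased estimation.

These conclusions presuppose that $\Omega$ can be measured. Suppose instead that
each copy consists of $n$ qubits held by $n$ distant parties, who are limited to
local operations and classical communication (LOCC). The measurement of $\Omega$
on even one copy is then a joint measurement, which is in general unavailable
\cite{Bennett99}. How many copies do the parties need?

Anshu, Landau, and Liu showed that two laboratories need of order $\sqrt D$
copies to estimate the overlap of two $D$-dimensional pure states
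\cite{Anshu22} (see also \cite{Arunachalam24,Gong24}). For $n$ qubits this is a
lower bound of order $2^{n/4}$. The known upper bounds are much larger. Random
single-qubit measurements work with $O(4^n)$ copies \cite{Huang20}. To our
knowledge, the best bound valid for every observable and every pure state is
$2^n{\rm poly}(n)$, which Grewal {\it et al.} obtained by reconstructing the
whole state \cite{Grewal26}. The situation is similar for state discrimination.
Agreement with one given pure state can be certified with $O(n)$ copies
\cite{Gupta25}. To identify one of $K$ orthogonal pure states, however, the
general LOCC methods use $K-1$ copies \cite{Walgate00} or, with bounded error,
$2^{O(n)}\log K$ copies \cite{Lancien13}.

In \cite{Matsumoto07b}, Matsumoto observed that two parties can teleport the
copies of an unknown entangled pure state by means of the entanglement that
those copies contain. His protocol builds on universal entanglement
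concentration \cite{Matsumoto07a}, which Botero and Mej\'{\i}a extended to
multiqubit states of the W class \cite{Botero18}. Matsumoto concluded, for fixed
dimension and $N\to\infty$, that product states are more nonlocal than entangled
ones. One may ask whether product states remain the hardest case for many
parties, for arbitrarily weak entanglement, and with far too few copies to learn
the state.

An example shows where the difficulty lies. Let $\Omega$ exchange the left and
right halves of the $n$ qubits, and let the state be $\ket\alpha\ket\chi$, where
\[
 \ket\alpha=\sqrt{1-s}\,\ket{\alpha_1}\ket{\alpha_2}
           +\sqrt{s}\,\ket{\alpha_1^\perp}\ket{\alpha_2^\perp}
\]
weakly entangles the first two quarters, with $s=2^{-n/8}$. If each half were in
one laboratory, about $2^{n/4}$ copies would do. Joining the two quarters by
teleportation multiplies this cost by roughly $1/s$. Nor can the second term
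simply be ignored, since $2^{n/4}$ copies of $\ket\alpha$ are almost orthogonal
to as many copies of $\ket{\alpha_1}\ket{\alpha_2}$. We will see that the
parties can find such weak links, cut them, and repair the damage locally.

In this paper we show that, with a polynomial overhead in copies, LOCC turns any
pure state into a nearby product state whose factors each lie in one laboratory
(Sec.~II). Nothing is assumed about its entanglement, and noise of inverse
polynomial size is tolerated. We deduce that $2^{n/4}{\rm poly}(n)$ copies
suffice for every observable of norm at most 1 at fixed accuracy and confidence,
and ${\rm poly}(n)\log K$ copies for the discrimination problem with bounded
error (Sec.~III). For the unitary invariant ensemble and $n\to\infty$, we then
find the exact threshold above which all the copies can be moved into one
laboratory, so that LOCC asymptotically attains Eq.~(\ref{Dopt}) (Sec.~IV).
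Each party is allowed joint operations on its shares of different copies. We
count copies only, and not computing time.

\section{Reduction to product states}
We consider $n\ge2$ parties, each holding one or more qubits of every copy, with
$q$ qubits per copy in all. They share no other entanglement. For a set $S$ of
parties, $\CH_S$ is its Hilbert space and $d(S)$ the dimension. A nonempty
proper subset $S$ is called a cut. We write $\psi=\ket\psi\bra\psi$, denote the
reduced state on $S$ by $\psi_S$, and put
\begin{equation}
 \delta_S=1-\tr\psi_S^2 .
\end{equation}
The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and
$\|\cdot\|$ is the operator norm. We prepare three tools and then combine them.

The first tool produces Bell pairs where the entanglement is not too weak:
{\it if $\delta_S\ge\eta$ for every cut separating party $i$ from party $j$, an
LOCC protocol independent of $\psi$ gives them an exact Bell pair from $4M$
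copies, except with probability $2^ne^{-M\eta/2}$.} The construction combines
the use of permutation symmetry in Ref.~\cite{Matsumoto07a}, the local swap
tests of Refs.~\cite{Harrow13,Bouland24}, and the way Smolin states are joined
in Ref.~\cite{Shor03}.

Divide the copies into $M$ groups of four. Within a group, let $P_k$, $Q_k$, and
$W_k$ permute the four shares of party $k$ by $(12)$, $(13)(24)$, and
$(12)(34)$, respectively. These are Hermitian unitaries, $W_k$ commutes with the
other two, and
\begin{equation}
 P_kQ_k=W_kQ_kP_k . \label{dihedral}
\end{equation}
Every party measures $W_k$ and announces the outcome $(-1)^{x_k}$. The vector
$\ket\psi^{\otimes4}$ is fixed by $\prod_kP_k$ and $\prod_kQ_k$, and it remains
so after this measurement. The expectation value of $\prod_{k\in S}W_k$ is
$(\tr\psi_S^2)^2$. Hence the probability $f_S$ that $\sum_{k\in S}x_k$ is odd
satisfies
\begin{equation}
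 \frac{\delta_S}{2}\le f_S=\frac{1-(1-\delta_S)^2}{2}\le\delta_S .
 \label{fS}
\end{equation}

The groups give independent strings $x^1,\ldots,x^M\in\mathbb F_2^n$. Let $y$ be
the string with ones at $i$ and $j$ only. If $y$ is not in their span, some
string is orthogonal to every $x^g$ but not to $y$, and its support is a cut
separating $i$ from $j$. By Eq.~(\ref{fS}) this has probability at most
$2^n(1-\eta/2)^M$. Otherwise choose a set $G$ of groups with
$\sum_{g\in G}x^g=y$, and let $\bar P_k$ and $\bar Q_k$ be the products of $P_k$
and $Q_k$ over these groups. On the subspace selected by the outcomes,
Eq.~(\ref{dihedral}) shows that $\bar P_k$ and $\bar Q_k$ anticommute for
$k=i,j$ and commute for every other $k$. The other parties measure both and
announce the results. This leaves an eigenvector of $\bar P_i\bar P_j$ and
$\bar Q_i\bar Q_j$ with known eigenvalues. Two anticommuting Hermitian unitaries
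are unitarily equivalent to $\sigma_z\otimes1$ and $\sigma_x\otimes1$. Parties
$i$ and $j$ therefore each hold a qubit, and the two qubits are in a known Bell
state, as required.

The second tool combines weak cuts. Let $\theta(S)$ be the least trace distance
from $\psi$ to a pure state that is a product across $S$. By the Schmidt
decomposition, $\theta(S)^2=1-\|\psi_S\|\le\delta_S$. We claim that
\begin{equation}
 \theta(S\cap S')\le2\theta(S)+\theta(S') . \label{meet}
\end{equation}
Let $\ket\alpha\ket\chi$ be a nearest product across $S$. It is within
$\theta(S)+\theta(S')$ of a product across $S'$. Its Schmidt decomposition
across $S'$ is the tensor product of those of $\ket\alpha$ and $\ket\chi$. The
product across $S'$ nearest to it can thus be taken to be the product of their
leading Schmidt terms. This vector also factorizes across $S\cap S'$, and the
triangle inequality gives Eq.~(\ref{meet}). Applying it along a binary tree of
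depth at most $\lceil\log_2n\rceil$, we obtain for any $t\le n$ cuts
\begin{equation}
 \theta(S_1\cap\cdots\cap S_t)\le3n^2\max_k\theta(S_k) . \label{meets}
\end{equation}

The third tool acts inside one laboratory: {\it in any dimension there is a
channel from $2m$ systems to $m$ systems such that, whenever a state $\sigma$
has an eigenvector $\ket\phi$ with eigenvalue at least $1-\kappa$, the output
$\sigma_{\rm out}$ for the input $\sigma^{\otimes2m}$ satisfies}
\begin{equation}
 \tr[\phi^{\otimes m}\sigma_{\rm out}]\ge1-6\kappa . \label{purify}
\end{equation}
The error does not grow with $m$, which is essential for us. Purification of
this kind goes back to Ref.~\cite{Cirac99}, and dimension-independent bounds for
many outputs are due to Li {\it et al.} \cite{Li26} and Scharnhorst, Spilecki,
and Wright \cite{Scharnhorst26}. We give a short proof of the form stated,
assuming $\kappa<1/6$ as we may.

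Measure the Young diagram $\lambda$ in the Schur--Weyl decomposition of the $2m$
systems, and keep the irreducible representation $V_\lambda$ of the unitary
group. If $\lambda_1-\lambda_2\ge m$, then
$\nu=(\lambda_1-m,\lambda_2,\ldots)$ is a Young diagram, and $V_\lambda$ is the
highest component of $V_{(m)}\otimes V_\nu$. Apply this embedding and output the
factor $V_{(m)}$, the symmetric subspace of $m$ systems. Otherwise output any
fixed state.

Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\sigma$, and use its
eigenbasis to define weights. The state on $V_\lambda$ is a mixture of weight
vectors. Let $w$ be the first component of the weight, which counts the systems
in the state $\ket\phi$. Its distribution, averaged over $\lambda$, is binomial
with parameters $2m$ and $p_1$. Suppose that $w=\lambda_1$ and $w\ge3m/2$. Then
$\lambda_1-\lambda_2\ge m$. Moreover, the first component of a weight is at most
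$m$ in $V_{(m)}$ and at most $\lambda_1-m$ in $V_\nu$, so the output is exactly
$\phi^{\otimes m}$. Markov's inequality gives $\Pr(w<3m/2)\le4\kappa$.

To treat the other condition, put $\bar\lambda=(\lambda_2,\lambda_3,\ldots)$ and
$\bar p=(p_2,p_3,\ldots)$. The branching rule for Schur polynomials
\cite{Macdonald95} reads
$s_\lambda(p)=\sum_\mu p_1^{|\lambda|-|\mu|}s_\mu(\bar p)$, with
$\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\cdots$. Each such $\mu$ is
$\bar\lambda$ with a horizontal strip added. Pieri's rule and
$s_{(k)}(\bar p)\le\kappa^k$ then give
\begin{equation}
 s_\lambda(p)\le\sum_{k\ge0}p_1^{\lambda_1-k}s_{(k)}(\bar p)
 s_{\bar\lambda}(\bar p)
 \le\frac{p_1^{\lambda_1}s_{\bar\lambda}(\bar p)}{1-\kappa/p_1}.
\end{equation}
The probability of $w=\lambda_1$ given $\lambda$ is
$p_1^{\lambda_1}s_{\bar\lambda}(\bar p)/s_\lambda(p)$, which is therefore at
least $1-2\kappa$. This proves Eq.~(\ref{purify}).

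We now assemble the protocol. For $0<\epsilon<1$ we set
\begin{equation}
 \eta=\frac{\epsilon^2}{500n^5},\quad
 M=\left\lceil\frac3\eta\ln\frac{2^nq}{\eta}\right\rceil,\quad L=1+4Mq .
 \label{parameters}
\end{equation}
The input may be any state $\rho$ with $T(\rho,\psi)\le\eta/L$ for some pure
state $\psi$. Replacing $\psi$ by $\rho$ in an operation on at most $L$ copies
changes its output by at most $\eta$ in trace distance.

In the first stage the parties measure the $W_k$ on $M$ groups. They call a cut
$S$ weak if $\sum_{k\in S}x_k$ is odd in at most $2\eta M$ groups. Two parties
are put in the same block if no weak cut separates them. For the input $\psi$,
the Chernoff bound shows that, except with probability
$2^ne^{-M\eta/3}\le\eta$, all cuts with $f_S\le\eta$ are weak and no cut with
$f_S\ge4\eta$ is weak. By Eq.~(\ref{fS}), a weak cut then has
$\delta_S\le8\eta$, and any other cut has $\delta_S\ge\eta$. No weak cut splits
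a block $C$, while each party outside $C$ is separated from it by a weak cut. So
$C$ is either the set of all parties or an intersection of fewer than $n$ cuts
with $\delta_S\le8\eta$. Using Eq.~(\ref{meets}), we obtain
\begin{eqnarray}
 &&\delta_S\ge\eta\quad\mbox{for every cut $S$ that splits a block},
 \label{good1}\\
 &&\|\psi_C\|\ge1-72n^4\eta\quad\mbox{for every block $C$}. \label{good2}
\end{eqnarray}
For the input $\rho$, the partition has these two properties with probability at
least $1-2\eta$. We fix such a partition, and in each block we choose one party
as its host.

In the second stage the parties take a fresh copy and teleport each qubit to the
host of its block. Each Bell pair is made by the first tool from $4M$ further
copies, and the host substitutes a fixed qubit if this fails. At most $L$ copies
are used. By Eq.~(\ref{good1}), for the input $\psi$ the probability of any
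failure is at most $q2^ne^{-M\eta/2}\le\eta$. For the input $\rho$, the hosts
therefore hold a state $\sigma$ with $T(\sigma,\psi)\le2\eta$. They repeat this
stage independently $2m$ times and obtain $\sigma^{\otimes2m}$.

In the third stage every host applies the third tool. By Eq.~(\ref{good2}),
$\sigma_C$ has an eigenvector $\ket{\phi_C}$ with eigenvalue at least
$1-\kappa$, where $\kappa=74n^4\eta$. Put $\phi=\bigotimes_C\phi_C$. The union
bound for commuting projectors gives $\tr[\phi\sigma]\ge1-n\kappa$, and hence
$\tr[\phi\psi]\ge1-n\kappa-2\eta$. The same bound and Eq.~(\ref{purify}) show
that the joint output has overlap at least $1-6n\kappa$ with $\phi^{\otimes m}$.
Both overlaps exceed $1-\epsilon^2$, so both trace distances are at most
$\epsilon$. The three stages use at most $4M+2mL\le3mL$ copies.

We have arrived at the following reduction. {\it For every $m\ge1$ and
$0<\epsilon<1$ there is an LOCC protocol on at most $3mL$ copies, where
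\begin{equation}
 L=O\!\left(qn^5\epsilon^{-2}\,[\,n+\ln(q/\epsilon)\,]\right), \label{L}
\end{equation}
that announces a partition of the parties and, for each block $C$, leaves a
system $\CH_C^{\otimes m}$ in one laboratory. Let the input be any pure state
$\psi$, or any state within trace distance $\eta/L$ of it. With probability at
least $1-\epsilon$, the partition is such that the output is within trace
distance $\epsilon$ of $\phi^{\otimes m}$, for a pure state
$\phi=\bigotimes_C\phi_C$ with $T(\phi,\psi)\le\epsilon$.}

Let us return to the example of Sec.~I. At fixed $\epsilon$ and large $n$, the
cut around the first quarter has $\delta_S\le2s<\eta$. It is found to be weak,
and nothing is teleported across it. The admixture of weight $s$ is removed by
the hosts in the third stage, at the cost of a factor 2 rather than $1/s$.

\section{Nearly optimal estimation}
We now estimate the expectation value of an observable with $\|\Omega\|\le1$. By
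Sec.~II we may first suppose that the host of each block $C$ holds exactly
$\phi_C^{\otimes m}$. We define
\begin{equation}
 D=\max_S\min\{d(S),d(S^c)\},
\end{equation}
which equals $2^{\lfloor n/2\rfloor}$ for one qubit per party.

Let $\CS_m$ be the projector onto the symmetric subspace of $m$ systems, and
$\mu$ the standard complex Gaussian measure on $\CH_C$. Since
\begin{equation}
 \frac1{m!}\int(\ket z\bra z)^{\otimes m}\,d\mu(z)=\CS_m ,
\end{equation}
the integrand defines a measurement with outcome $\ket z$. We complete it by
$1-\CS_m$, to which we assign $z=0$. From the outcome the host forms the matrix
\begin{equation}
 Y^C=\frac{\ket z\bra z-1}{m}. \label{Y}
\end{equation}
This is the covariant estimator used in Refs.~\cite{Anshu22,Grier24}, with a
random length added to simplify the moments.

Choose a basis of $\CH_C$ with $\ket0=\ket{\phi_C}$. The outcome has density
$|z_0|^{2m}/m!$ with respect to $\mu$. Thus the components $z_a$ are independent
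with uniform phases, those with $a\ne0$ are standard Gaussian, and $|z_0|^2$ has
mean and variance $m+1$. It follows that $\mathbb E\,Y^C=\phi_C$ and that
$\mathbb E\,Y^C_{ab}\overline{Y^C_{a'b'}}=0$ unless $(a,b)=(a',b')$. With
$\tau=(m+1)/m^2$ we have, for $a,b\ne0$,
\begin{eqnarray}
 &&\mathbb E|Y^C_{00}|^2=1+\tau,\qquad
   \mathbb E|Y^C_{a0}|^2=\mathbb E|Y^C_{0b}|^2=\tau,\nonumber\\
 &&\mathbb E|Y^C_{ab}|^2=m^{-2}\le\tau^2 . \label{moments}
\end{eqnarray}

We consider two estimates $\omega$, both unbiased for $\tr[\phi\Omega]$. In the
first, every host makes this measurement, and
$\omega=\tr[\Omega\bigotimes_CY^C]$. Let $a=(a_C)$ and $b=(b_C)$ now label the
product basis, and let $|a|$ be the number of nonzero entries of $a$. Since the
hosts' outcomes are independent, Eq.~(\ref{moments}) gives
\begin{equation}
 \mathbb E\,\omega^2\le(1+\tau)^n\sum_{a,b}\tau^{|a|+|b|}|\Omega_{ba}|^2 .
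 \label{second}
\end{equation}

In the second estimate, a block $C_0$ of the largest dimension is treated
differently. Its host receives the other matrices $Y^C$ and computes the
observable
\begin{equation}
 \Omega'={\rm tr}_{C_0^c}\Big[\Omega\Big(1\otimes
          \bigotimes_{C\ne C_0}Y^C\Big)\Big].
\end{equation}
It measures $\Omega'$ on each of its $m$ systems and takes the average as
$\omega$. Given $\Omega'$, the mean of $\omega^2$ is
$|\Omega'_{00}|^2+m^{-1}\sum_{b\ne0}|\Omega'_{b0}|^2$. So Eq.~(\ref{second})
holds again, with the sum restricted to $a_{C_0}=0$.

To bound the sum, group its terms by the sets of blocks $I=\{C:a_C\ne0\}$ and
$J=\{C:b_C\ne0\}$. Each group involves a submatrix of $\Omega$, whose norm is at
most 1. The sum of its squared entries is therefore at most its rank, which is
at most $\min\{d(I),d(J)\}$. Here $d(I)$ is the dimension of the union of the
blocks in $I$. The term with $I=J=\emptyset$ is $(\tr[\phi\Omega])^2$. The terms
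with $|I|+|J|=1$ contribute at most $2n\tau$. Call the remainder $V$. If
$n\tau\le1$, then $(1+\tau)^n\le1+2n\tau\le3$, and we obtain
\begin{equation}
 {\rm Var}\,\omega\le8n\tau+3V . \label{variance}
\end{equation}

For the first estimate we simply use $V\le\tau^2\,\tr\Omega^2$. For the second
we write
\[
 \min\{d(I),d(J)\}=d(I\cap J)\min\{d(I\setminus J),d(J\setminus I)\}.
\]
Every block in $I$ differs from $C_0$, and so has dimension at most $D$. The
minimum on the right is 1 if one of the two differences is empty. Otherwise it
is at most $D$, because the differences are disjoint. In both cases the whole
expression is at most $D^{(|I|+|J|)/2}$. Hence, if $2n\tau\sqrt D\le1$,
\begin{equation}
 V\le\sum_{k\ge2}\binom{2n}{k}(\tau\sqrt D)^k\le4n^2\tau^2D .
\end{equation}

Since $\tau\le2/m$, the variance is at most $\epsilon^2/100$ for
$m=O(n/\epsilon^2+n\sqrt D/\epsilon)$ in the second estimate. In the first,
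$m=O(n/\epsilon^2+\sqrt B/\epsilon)$ suffices when $\tr\Omega^2\le B$. By
Chebyshev's inequality the error then exceeds $\epsilon/2$ with probability at
most $0.04$. For a general input we run the reduction with accuracy
$\epsilon/10$. This adds at most $0.2$ to the failure probability. Passing from
$\phi$ to $\psi$, and from $\psi$ to $\rho$, changes the expectation value by at
most $\epsilon/5$ each.

We thus obtain our main result, in which $L$ and $\eta$ are those of
Eq.~(\ref{parameters}) for the accuracy $\epsilon/10$. {\it For every observable
with $\|\Omega\|\le1$ and every pure state, LOCC estimates the expectation value
within $\epsilon$, with probability at least $2/3$, from
\begin{equation}
 N=O\!\left(L\left[\frac{n}{\epsilon^2}+\frac{n\sqrt D}{\epsilon}\right]\right)
 \label{main}
\end{equation}
copies. If also $\tr\Omega^2\le B$, the same is achieved with
\begin{equation}
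 N=O\!\left(L\left[\frac{n}{\epsilon^2}+\frac{\sqrt B}{\epsilon}\right]\right)
 \label{shadow}
\end{equation}
copies, by a measurement that does not depend on $\Omega$. Both statements also
hold for states within trace distance $\eta/L$ of a pure state.} For one qubit
per party and fixed $\epsilon$, Eq.~(\ref{main}) reads $N=O(n^8\,2^{n/4})$.

The dependence on $B$ in Eq.~(\ref{shadow}) is the one that Grier, Pashayan, and
Schaeffer found for joint measurements in a single laboratory \cite{Grier24}.
Repeating the protocol $O(\log(K/\xi))$ times and taking medians gives $K$
expectation values at once, except with probability $\xi$. Let us take the
observables to be the projectors onto $K$ known pure states with
$|\braket{\psi_k}{\psi_l}|^2\le1-\epsilon$ for $k\ne l$. Then $B=1$, and the
accuracy $\epsilon/3$ is enough to identify the state. Hence {\it any such $K$
states can be distinguished by LOCC, with error probability at most $\xi$, from
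${\rm poly}(q,1/\epsilon)\log(K/\xi)$ copies.}

Can the factor $\sqrt D$ in Eq.~(\ref{main}) be lowered? The bound of
Ref.~\cite{Anshu22} shows that it cannot, and we recall the argument. From now
on $\epsilon\le1/4$, and $c$ denotes a positive constant. Take a cut attaining
$D$ and a $D$-dimensional subspace on each side, and let $\Omega$ exchange the
two subspaces and vanish elsewhere. Compare $\ket\alpha\ket\alpha$ with
$\ket\alpha\ket\chi$, where $\alpha$ and $\chi$ are independent and uniformly
random. The expectation value is 1 in the first case. In the second it is at
most $1/4$, except with probability $(3/4)^{D-1}$. With
$(D)_N=D(D+1)\cdots(D+N-1)$, the averaged $N$-copy states are
\begin{equation}
 \frac{(2N)!\,\CS_{2N}}{(D)_{2N}}\quad\mbox{and}\quad
 \frac{N!^2\,\CS_N\otimes\CS_N}{(D)_N^2}.
\end{equation}
For symmetric vectors $\ket u$ and $\ket v$, a permutation exchanging $k$
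systems between the sides has expectation value $\tr[u_kv_k]\ge0$ in
$\ket u\ket v$, where $u_k$ and $v_k$ are the $k$-system marginals. We keep only
the terms with $k=0$. Every LOCC outcome is then seen to be at least
$(D)_N^2/(D)_{2N}\ge1-N^2/D$ times as likely in the first case as in the second.
The total variation distance is at most $N^2/D$, so $N\ge c\sqrt D$ is
necessary. Thus {\it the worst-case number of copies is $\sqrt D$ up to a factor
polynomial in $q$ and $1/\epsilon$.}

Purity is needed for this result. The uniform mixtures on the symmetric and
antisymmetric subspaces of $\mathbb C^D\otimes\mathbb C^D$ give the exchange
operator the values $\pm1$. Matthews and Winter showed that the least LOCC error
in distinguishing $N$ copies of them, with equal priors, is
$\frac12[(D-1)/(D+1)]^N$ \cite{Matthews09}. General mixed states therefore
require $N\ge cD$.

Joint operations across copies are needed as well. We adapt the method of
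Ref.~\cite{Chen21}. Let each party hold one qubit, so that $d=2^n$, and suppose
that only classical information is carried from one copy to the next. By
L\'evy's lemma \cite{Hayden06}, a function of a uniformly random unit vector
with bounded Lipschitz constant deviates from its mean by $t$ with probability
$O(e^{-cdt^2})$. The product vectors have a net of precision $1/d$ with
$e^{O(n^2)}$ points. A random unitary conjugate of $\sigma_z\otimes1$ therefore
gives an $\Omega$ with
\begin{equation}
 |\bra v\Omega\ket v|\le\zeta=O(n/\sqrt d)
\end{equation}
for all product unit vectors $\ket v$. Put $\Pi_\pm=(1\pm\Omega)/2$, and draw
the state uniformly from the range of $\Pi_+$ or of $\Pi_-$. For product vectors
$\ket{v_1},\ldots,\ket{v_N}$, the averaged $N$-copy state has in
$\ket{v_1}\cdots\ket{v_N}$ the expectation value
\begin{equation}
 \frac{{\rm per}\,[\bra{v_k}\Pi_\pm\ket{v_l}]}{(d/2)_N}
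 \ge\frac{1-N\zeta-N^2/d}{d^N}.
\end{equation}
Here we used the fact that the permanent of a positive semidefinite matrix is at
least the product of its diagonal entries \cite{Marcus63}. All measurement
operators are positive combinations of projectors onto such vectors. Both
outcome distributions are thus within total variation distance $N\zeta+N^2/d$ of
that for the completely mixed state. We conclude that {\it for this observable,
every copy-by-copy LOCC protocol needs at least $c\,2^{n/2}/n$ copies of a pure
state.}

\section{Estimation without loss of copies}
The reduction of Sec.~II spends most of the copies on making Bell pairs. In
Ref.~\cite{Matsumoto07b}, Matsumoto showed that two parties lose no copies of an
entangled state in the limit $N\to\infty$. In this section we find how large $N$
must be for this to happen with many parties. Each party holds one qubit, so
$d=2^n$, and $\psi$ follows the unitary invariant distribution, whose average we
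write as $\langle\cdots\rangle$. We take $N=\lfloor rd\rfloor$ with $r>0$ fixed
and $n\to\infty$. The constants $c$ may depend on $r$. For an LOCC channel
$\Lambda$ whose output $\CH^{\otimes N}$ lies in the laboratory of party 1, we
consider the average fidelity
\begin{equation}
 F=\left\langle\tr[\psi^{\otimes N}\Lambda(\psi^{\otimes N})]\right\rangle .
\end{equation}

The symmetric subspace has dimension $d_N=\binom{N+d-1}{N}$. Stirling's formula
gives
\begin{eqnarray}
 &&\ln(d_N/2^N)=d\,g(r)+O(n), \label{stirling}\\
 &&g(r)=(1+r)\ln(1+r)-r\ln r-r\ln2 .\nonumber
\end{eqnarray}
The concave function $g$ has a single positive zero $r_*\approx3.4035$. It is
positive below $r_*$ and negative above it.

Suppose first that $r>r_*$, and choose $p>1/2$ with $d_Np^N\le e^{-cd}$ for
large $n$. For every cut we have
\[
 \langle\tr\psi_S^2\rangle=\frac{d(S)+d(S^c)}{d+1}\le\frac12+\frac2d .
\]
By L\'evy's lemma and the union bound, $\tr\psi_S^2\le p$ holds for all cuts,
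except with probability $e^{-cd}$. Let $\Gamma$ be the average of
$\psi^{\otimes N}$ conditioned on this event. The Cauchy--Schwarz inequality
gives $\tr[\psi_S\psi'_S]\le p$ for any two such states, so that
\begin{equation}
 \tr\Gamma_S^2\le p^N\quad\mbox{for every cut $S$}. \label{GammaS}
\end{equation}
Let $\Psi$ purify $\Gamma$ with a reference system $R$ of dimension at most
$d_N$.

We use the random measurements of multiparty state merging
\cite{Horodecki07,Dutil10}. With $k=2^N$, each party $i\ge2$ measures its $N$
qubits with the elements $k\ket{v_i}\bra{v_i}\,dv_i$, where $dv_i$ is the
uniform probability measure, and sends the outcome to party 1. Party 1 and $R$
are left in an unnormalized pure state. Let $\gamma_v$ be its marginal on $R$.
With $\mathbb E$ denoting integration over the $dv_i$, we have
$\mathbb E\,\gamma_v=\Psi_R$. From
$\mathbb E\,v_i^{\otimes2}=2\CS_2/[k(k+1)]$ we also find
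\begin{equation}
 \mathbb E\,\tr\gamma_v^2=\Big(\frac{k}{k+1}\Big)^{n-1}
 \sum_{S\subseteq\{2,\ldots,n\}}\tr\Psi_{RS}^2 .
\end{equation}
The term with $S$ empty is $\tr\Psi_R^2$. Every other term equals
$\tr\Gamma_{S^c}^2$ and is bounded by Eq.~(\ref{GammaS}). Hence
$\mathbb E\|\gamma_v-\Psi_R\|_2^2\le2^np^N$, and
\begin{equation}
 \mathbb E\|\gamma_v-\Psi_R\|_1\le\sqrt{2^nd_Np^N}\le e^{-cd}.
\end{equation}
By Uhlmann's theorem, party 1 can apply an isometry into $\CH^{\otimes N}$ after
which the inner product with $\ket\Psi$ is
\[
 \|\sqrt{\gamma_v}\sqrt{\Psi_R}\|_1\ge
 \tfrac12\left(\tr\gamma_v+1-\|\gamma_v-\Psi_R\|_1\right),
\]
where we used the Powers--St{\o}rmer inequality. The mean square of this inner
product is the entanglement fidelity for $\Gamma$, which is thus at least
$1-e^{-cd}$. The entanglement fidelity is a lower bound for the average fidelity
of any pure-state ensemble with mean $\Gamma$ \cite{Schumacher96}. Restoring the
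excluded states, we obtain $F\ge1-e^{-cd}$.

Suppose next that $r<r_*$. Since the other parties end with no output, any LOCC
channel has Kraus operators that are products of an operator on the $N$ qubits
of party 1 and a bra on the remaining qubits. Let $A_a$ be their compressions to
the symmetric subspace. Then
\begin{equation}
 {\rm rank}\,A_a\le2^N,\qquad\sum_a\|A_a\|_2^2\le d_N , \label{kraus}
\end{equation}
and $F=\sum_a\langle|\tr[A_a\psi^{\otimes N}]|^2\rangle$.

Under conjugation by $U^{\otimes N}$, the operators on the symmetric subspace
split into inequivalent irreducible spaces ${\cal W}_0,\ldots,{\cal W}_N$. The
sum of the first $l+1$ of them has dimension $d_l^2\le d^{2l}$. In terms of
boson operators, ${\cal W}_l$ contains $X_l=(\hat a_1^\dagger\hat a_2)^l$.
Schur's lemma gives
\begin{equation}
 \left\langle|\tr[A\psi^{\otimes N}]|^2\right\rangle
 =\frac1{d_N}\sum_l\beta_l\|A^{(l)}\|_2^2 , \label{berezin}
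\end{equation}
where $A^{(l)}$ is the component in ${\cal W}_l$. For $A=X_l$ the left-hand side
is $[\,l!\,N!/(N-l)!\,]^2/(d)_{2l}$, while
$\|X_l\|_2^2=l!^2\binom{N+d+l-1}{N-l}$. We thus recover the known eigenvalues of
the Berezin transform \cite{Zhang98},
\begin{equation}
 \beta_l=\prod_{j=0}^{l-1}\frac{N-j}{N+d+j}\le\Big(\frac{N}{N+d}\Big)^l .
\end{equation}

An operator of low rank has little weight in the first few ${\cal W}_l$. To see
this, let $\{E_j\}$ be an orthonormal basis of
${\cal W}_0\oplus\cdots\oplus{\cal W}_l$. The operator $\sum_jE_j^\dagger E_j$
is invariant, and so equals $d_l^2/d_N$ times the identity. By the
Cauchy--Schwarz inequality, every $X$ in this space satisfies
$\|X\|\le d_l\|X\|_2/\sqrt{d_N}$. If $X$ is the component of $A_a$ in this
space, then
\[
 \|X\|_2^2=\tr[X^\dagger A_a]\le\|X\|\,2^{N/2}\|A_a\|_2 ,
\]
and therefore $\|X\|_2^2\le d^{2l}2^N\|A_a\|_2^2/d_N$. Equations (\ref{kraus})
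and (\ref{berezin}) now give
\begin{equation}
 F\le\frac{d^{2l}\,2^N}{d_N}+\Big(\frac{N}{N+d}\Big)^{l+1}.
\end{equation}
For $l=n$ both terms tend to zero, the first by Eq.~(\ref{stirling}).

Thus the threshold is sharp. {\it For one qubit per party, the unitary invariant
ensemble, and $N=\lfloor r2^n\rfloor$, the best average fidelity for moving all
$N$ copies into one laboratory by LOCC tends to 1 as $n\to\infty$ if $r>r_*$,
and to 0 if $r<r_*$.} Above the threshold one round of messages suffices.

For $r>r_*$, party 1 can go on to apply the estimate of Ref.~\cite{Hayashi06}.
We may take $\Omega$ traceless. That estimate lies between $\pm\|\Omega\|$, so
the transfer adds at most $4\|\Omega\|^2\sqrt{1-F}$ to the mean squared error.
Equation (\ref{Dopt}) gives $\Delta_{\rm opt}\ge\|\Omega\|^2/[(d+1)(N+d)]$.
Hence, for large $n$ and every observable, the least error under LOCC satisfies
\begin{equation}
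 \Delta_{\rm opt}\le\Delta_{\rm LOCC}\le(1+e^{-cd})\,\Delta_{\rm opt}.
\end{equation}

\section{Discussion and Concluding Remarks}
When the observable can be measured directly, joint operations across copies do
not reduce the error for the ensemble of Ref.~\cite{Hayashi06}, and purity does
not help unbiased estimation. We have found the opposite for $n$ separated
qubits. With purity and local joint operations together, the worst case takes
$2^{n/4}$ copies up to a polynomial factor. If either is missing, it takes at
least $2^{n/2}$ copies up to such a factor.

The reduction of Sec.~II explains why the lower bound for two unentangled
laboratories is the true answer. Across a cut with appreciable entanglement, the
state pays for its own teleportation. Across a cut with little entanglement, the
state can be replaced by a product, and purification keeps the error of this
replacement from accumulating over the copies. This applies to each observable
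separately. If $m$ copies suffice for the hosts of every partition to treat
product states, then $3mL$ copies suffice for all pure states, with the error
and the failure probability increased by at most $2\epsilon$. Conversely, a
protocol for all pure states can be run by the hosts on product states. Up to a
polynomial factor, then, the whole cost of separating the parties is an instance
of nonlocality without entanglement \cite{Bennett99}.

The threshold of Sec.~IV also has a simple meaning. The equation $g(r)=0$
expresses $d_N\approx2^N$. The copies can be moved into one laboratory just when
the symmetric subspace fits into the $N$ qubits that are already there.

Several questions remain. The polynomial in Eq.~(\ref{L}) is large, and we have
not tried to minimize it. The protocols may need exponential computing time. We
have proved robustness only for noise of inverse polynomial size, and we do not
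know the cost at constant noise. Finally, the converse in Sec.~IV concerns the
transfer of the states. It leaves open whether some other LOCC measurement
attains $\Delta_{\rm opt}$ asymptotically for $r<r_*$.

\end{document}
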